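\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Small-time approximate controllability implies finite-approximate controllability for Lipschitz semilinear impulsive systems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate and finite-approximate controllability are equivalent for linear impulsive systems. We prove this equivalence for semilinear systems, when both properties are required of controls acting on arbitrarily short final time intervals. The nonlinearity is globally Lipschitz or, more generally, Lipschitz on bounded sets with bounded increments. No compactness and no controllability of the linear part are assumed. Examples show that neither the short intervals nor the bound on the increments can be dropped. If, in addition, the nonlinearity is autonomous and the kernel of the adjoint control operator is a finite-dimensional subspace of the domain of the adjoint generator, both properties are equivalent to an explicit nonlinear Kalman condition. In $\R^n$ this characterizes small-time global exact controllability of every autonomous globally Lipschitz system with additive control. For autonomous equations without impulses that have a $C^1$ flow, backward uniqueness and a nondegenerate equilibrium, we show without any growth condition that approximate controllability implies finite-approximate controllability to a residual set of targets. The results are applied to the heat and Navier--Stokes equations.
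\end{abstract}
\end{frontmatter}

\section{Introduction}

A control system is approximately controllable ($A$-controllable) if its final state can be brought arbitrarily close to any target. It is finite-approximately controllable ($F_A$-controllable) if, at the same time, finitely many prescribed linear measurements of the target can be matched exactly. For a linear system the two notions coincide, because a dense affine subspace is dense in every closed affine subspace of finite codimension; see Lions and Zuazua \cite{LZ}. The reachable set of a nonlinear system has no such structure. A dense set may be a curve, and then almost no pair of measurements can be matched.

For this reason $F_A$-controllability of nonlinear equations has been proved separately from $A$-controllability, one class at a time. Zuazua \cite{Zua} treated the heat equation with a globally Lipschitz nonlinearity, and Fern\'andez and Zuazua \cite{FZ} allowed gradient terms. Mahmudov \cite{M17,M18} studied abstract and fractional evolution equations, and Arora, Mohan and Dabas \cite{AMD} added impulses and delays. These works combine controllability of a linear equation with compactness and a fixed-point theorem. For fluid equations, Agrachev and Sarychev \cite{AS} and Shirikyan \cite{Shi} obtained exact controllability in projections by constructing approximating controls that depend continuously on the target.

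Results that deduce exactness from density alone are known in finite dimensions. They hold under the Lie algebra rank condition, by Krener's theorem \cite{Kre}, and for bilinear systems \cite{BGRS,CS}. They rest on Lie brackets and time reversal. Neither tool is available for a Lipschitz perturbation of a general semigroup.

Asadzade and Mahmudov \cite{AM} considered the impulsive system
\begin{equation}\label{sys}
\begin{cases}
z'(t)=Az(t)+\Omega u(t)+\mu(t,z(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
\Delta z(t_k)=B_kz(t_k)+D_kv_k, & k=1,\dots,p,\\
z(0)=z_0.
\end{cases}
\end{equation}
Here $H$ and $U$ are real separable Hilbert spaces, $A$ generates a $C_0$-semigroup $S(t)$ on $H$, $\Omega,D_k\in L(U,H)$ and $B_k\in L(H)$. The controls are $u\in L^2(0,b;U)$ and $v_k\in U$. The instants satisfy $0=t_0<t_1<\dots<t_p<b$, solutions are left continuous, and $\Delta z(t_k)=z(t_k^+)-z(t_k)$. For $\mu=0$, they proved the equivalence of $A$- and $F_A$-controllability by means of a resolvent-like operator. For $\mu\ne0$, they obtained $F_A$-controllability when $S(t)$ is compact, $\mu$ is bounded and the linear part is $A$-controllable.

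The question studied here is whether the equivalence itself survives in the nonlinear case. Our main result, Theorem \ref{main}, says that it does for controls acting on arbitrarily short final intervals $[s,b]$. The nonlinearity must be Lipschitz on bounded sets and have \emph{bounded increments}:
\begin{equation}\label{incr}
\|\mu(t,z)-\mu(t,w)\|\le L(1+\|z-w\|),\qquad z,w\in H.
\end{equation}
Condition \eqref{incr} holds for globally Lipschitz maps, for bounded maps, and for their sums. The proof does not use the mechanism that makes the system $A$-controllable. It therefore applies when the semigroup is not compact, and when controllability is produced by the nonlinearity. We are not aware of an earlier result of this kind, even in $\R^n$. It does not contain the semilinear theorem of \cite{AM}, where the linear part need only be controllable on the whole interval. On the whole interval, however, the nonlinear equivalence is false (Example \ref{ex1}).

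Acting on a short final interval to limit the effect of a bounded nonlinearity is a known device \cite{BG}. Under \eqref{incr} this effect need not be small, because the trajectories may be very large. What remains small is the interaction between an early control and a late one. Reachable sets then behave asymptotically like path-connected additive groups, and we adapt the idea behind Yamabe's theorem on arcwise connected subgroups \cite{Yam}.

The paper is arranged as follows.

$\bullet$ Section 2 writes \eqref{sys} as an integral equation, which also covers fractional and delay systems, and proves an asymptotic superposition principle.

$\bullet$ Section 3 proves the equivalence and gives two examples showing its limits.

$\bullet$ Section 4 gives a necessary and sufficient condition of Kalman type. There $\mu$ is also autonomous, and $\ker\Omega^*$ is a finite-dimensional subspace of $\operatorname{Dom}(A^*)$.

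$\bullet$ Section 5 removes the growth condition for autonomous equations without impulses that have a $C^1$ flow, backward uniqueness and a nondegenerate equilibrium. The conclusion then holds for a residual set of targets.

$\bullet$ Section 6 treats the heat equation of \cite{AM} and the two-dimensional Navier--Stokes equations.

\section{Preliminaries}

We write $\pi_D$ for the orthogonal projection onto a closed subspace $D$ of $H$. Let $\cZ$ be the Banach space of bounded Borel functions $z:[0,b]\to H$, and put $\|z\|_t=\sup_{0\le r\le t}\|z(r)\|$.

For $r\le t$, set $K(t,r)=S(t-r)$ if $(r,t)$ contains no impulse instant. If it contains exactly $t_j,\dots,t_k$, set
\[
K(t,r)=S(t-t_k)(I+B_k)S(t_k-t_{k-1})\cdots(I+B_j)S(t_j-r).
\]
A mild solution of \eqref{sys} with control $c=(u,v_1,\dots,v_p)$ is a solution $z\in\cZ$ of
\begin{equation}\label{vol}
z(t)=\varphi(t)+(\cL c)(t)+\int_0^tK(t,r)\,\cN(z)(r)\,dr,
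\end{equation}
where $\varphi(t)=K(t,0)z_0$, $\cN(z)(t)=\mu(t,z(t))$ and
\[
(\cL c)(t)=\int_0^tK(t,r)\Omega u(r)\,dr+\sum_{t_k<t}K(t,t_k)D_kv_k.
\]
For $0\le s<b$, let $\cC_s$ be the space of controls with $u=0$ on $[0,s]$ and $v_k=0$ for $t_k\le s$.

In this section and the next, \eqref{vol} may be any equation with the following properties.

$(A_1)$ We have $\varphi\in\cZ$. The map $(t,r)\mapsto K(t,r)x$ is Borel for each $x\in H$, and $\|K(t,r)\|\le\varkappa(t-r)$ with $\varkappa\in L^1(0,b)$. The map $\cL$ is linear from a vector space $\cC$ into $\cZ$. The subspaces $\cC_s\subset\cC$ decrease as $s$ increases, and $\cL c=0$ on $[0,s]$ for $c\in\cC_s$.

$(A_2)$ The map $\cN$ sends $\cZ$ into $\cZ$. For each $R$ there is $L_R$ such that
\[
\|\cN(z)(t)-\cN(w)(t)\|\le L_R\|z-w\|_t\quad\text{whenever }\|z\|_b,\|w\|_b\le R.
\]

$(A_3)$ There is $L$ such that $\|\cN(z)(t)-\cN(w)(t)\|\le L(1+\|z-w\|_t)$ for all $z,w\in\cZ$.

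\begin{remark}\label{scope}
System \eqref{sys} satisfies $(A_1)$--$(A_3)$ if $\mu$ is Borel, $\mu(\cdot,0)$ is bounded, $\mu(t,\cdot)$ is Lipschitz on bounded sets uniformly in $t$, and \eqref{incr} holds. The operators $I+B_k$ need not be invertible. The assumptions also allow delayed arguments in $\mu$. They allow Caputo equations of order $\beta\in(0,1)$, for which $\varkappa(t)=Ct^{\beta-1}$, with bounded controls if $\beta\le1/2$. Finally, they allow control by impulses alone at instants $t_k\uparrow b$, if $B_k=0$ for large $k$ and each control has finitely many nonzero $v_k$.
\end{remark}

\begin{lemma}\label{wp}
Under $(A_1)$--$(A_3)$, equation \eqref{vol} has a unique solution $z^c\in\cZ$ for each $c\in\cC$. For each $R$ there is $C_R$ such that
\begin{equation}\label{lip}
\|z^c-z^{c'}\|_t\le C_R\|\cL(c-c')\|_t,\qquad 0\le t\le b,
\end{equation}
whenever $\|\cL c\|_b,\|\cL c'\|_b\le R$.
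\end{lemma}

\begin{proof}
Let $\mathcal Tz$ be the integral in \eqref{vol}. Put $|z|_\lambda=\sup_te^{-\lambda t}\|z(t)\|$ and $\varkappa_\lambda=\int_0^be^{-\lambda r}\varkappa(r)\,dr$, so that $\varkappa_\lambda\to0$ as $\lambda\to\infty$. By $(A_3)$,
\[
|\mathcal Tz|_\lambda\le C+L\varkappa_\lambda|z|_\lambda,\qquad C=\|\varkappa\|_{L^1}\big(L+\|\cN(0)\|_b\big).
\]
Fix $\lambda$ with $L\varkappa_\lambda\le1/2$. If $\|\cL c\|_b\le R$, the ball $|z|_\lambda\le2(\|\varphi\|_b+R+C)$ contains every solution and is invariant under the right-hand side of \eqref{vol}. By $(A_2)$, the map $\mathcal T$ is a $\frac12$-contraction on this ball for $|\cdot|_{\lambda'}$, once $\lambda'$ is large. This gives existence and uniqueness. The same contraction estimate, with suprema over $[0,t]$, gives \eqref{lip}.
\end{proof}

We write $z^0$ for the solution with zero control, and
\[
\cR_s=\{z^c(b):c\in\cC_s\},\qquad F(c)=z^c(b)-z^0(b).
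\]

\begin{definition}
The system is \emph{terminally $A$-controllable} if $\cR_s$ is dense in $H$ for every $s<b$. It is \emph{terminally $F_A$-controllable} if, for all $s<b$, $h\in H$, $\eps>0$ and every finite-dimensional subspace $D$, some $c\in\cC_s$ satisfies
\[
\|z^c(b)-h\|<\eps,\qquad \pi_Dz^c(b)=\pi_Dh.
\]
\end{definition}

Both notions refer to one fixed initial datum. If \eqref{sys} is $A$-controllable in the usual sense on each interval $[s,b]$, it is terminally $A$-controllable for every $z_0$.

Call a subset of $\cC$ \emph{finitely bounded} if it is a bounded subset of a finite-dimensional subspace. In the next lemma there is no restriction on the size of the late control $c'$.

\begin{lemma}\label{add}
Assume $(A_1)$--$(A_3)$, and let $\mathcal B\subset\cC$ be finitely bounded. Then $F$ is Lipschitz on $\mathcal B$, and
\[
\lim_{s\uparrow b}\ \sup_{c\in\mathcal B,\ c'\in\cC_s}\|F(c+c')-F(c)-F(c')\|=0.
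\]
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{lip}, and so does the finiteness of $M=\sup_{c\in\mathcal B}\|z^c-z^0\|_b$. For $c\in\mathcal B$ and $c'\in\cC_s$, put $e=z^{c+c'}-z^{c'}-z^c+z^0$. Then $e(b)=F(c+c')-F(c)-F(c')$ and $e(t)=\int_0^tK(t,r)n(r)\,dr$, where
\[
n=\big[\cN(z^{c+c'})-\cN(z^{c'})\big]-\big[\cN(z^c)-\cN(z^0)\big].
\]
By \eqref{lip}, $z^{c+c'}=z^c$ and $z^{c'}=z^0$ on $[0,s]$. Hence $n=0$ there, by $(A_2)$. Applying $(A_3)$ to each bracket gives $\|n\|_b\le L(2+2M+\|e\|_b)$. With $\delta=L\int_0^{b-s}\varkappa$, we obtain $\|e\|_b\le\delta(2+2M+\|e\|_b)$. Thus $\|e\|_b\le4\delta(1+M)$ when $\delta\le1/2$, and $\delta\to0$ as $s\uparrow b$.
\end{proof}

\section{$F_A$-controllability of systems with bounded increments}

A \emph{family} in $\cC_s$ is a continuous map from a compact subset $Q$ of a Euclidean space into a finite-dimensional subspace of $\cC_s$. Fix a finite-dimensional subspace $D\subset H$. A continuous map $\gamma:Q\to D$ is \emph{attainable} if, for all $s<b$ and $\eps>0$, some family $c(\cdot)$ in $\cC_s$ satisfies
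\[
\sup_{q\in Q}\|\pi_DF(c(q))-\gamma(q)\|<\eps.
\]
Density provides a control for each target, with no continuity in the target. The following lemma recovers this continuity in projection.

\begin{lemma}\label{straight}
Assume $(A_1)$--$(A_3)$ and terminal $A$-controllability. Then every continuous map $Q\to D$ is attainable.
\end{lemma}

\begin{proof}
\textbf{Step 1: the attainable directions form a subspace.} Constant maps are attainable, because $F(\cC_s)$ is dense. If $\gamma$ is attainable, so is $\gamma\circ a$ for every continuous $a:Q'\to Q$. The sum of two attainable maps on $Q$ is attainable. Indeed, choose a family for the first map, then a family for the second that is late enough for Lemma \ref{add}, and add the two families.

Let $V$ be the set of $\xi\in D$ such that $\theta\mapsto\theta\xi$ is attainable on $[0,1]$. If $\xi\in V$, $n\ge1$ is an integer and $a:Q\to[-n,n]$ is continuous, then
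\[
a(\cdot)\xi=2n\,\frac{a(\cdot)+n}{2n}\,\xi-n\xi
\]
is attainable. Hence $V$ is a linear subspace, and every continuous map $Q\to V$ is attainable. It remains to prove that $V=D$. Suppose that $W=D\ominus V\ne\{0\}$.

\textbf{Step 2: short arcs transverse to $V$.} Fix an integer $n\ge1$. For each $s<b$ there is $c_s\in\cC_s$ with $\|\pi_WF(c_s)\|>1$. The path $\theta\mapsto\pi_WF(\theta c_s)$ is continuous and starts at $0$. Stop it when its norm first equals $1/n$, and rescale $c_s$ so that this happens at $\theta=1$. Along a sequence $s\uparrow b$, the unit vectors $n\pi_WF(c_s)$ converge to a unit vector $\zeta_n\in W$. Consequently, every $\cC_s$ contains a control $c$ with
\begin{equation}\label{arc}
\|\pi_WF(\theta c)\|\le\frac1n\quad(0\le\theta\le1),\qquad
\Big\|\pi_WF(c)-\frac{\zeta_n}{n}\Big\|\le\frac1{n^2}.
\end{equation}
The vector $\zeta_n$ does not depend on $s$.

\textbf{Step 3: adding the arcs.} Fix $s<b$. Choose $c_1,\dots,c_n\in\cC_s$ successively, each satisfying \eqref{arc}. When choosing $c_i$, apply Lemma \ref{add} to the set $\{\sum_{j<i}\theta_jc_j:0\le\theta_j\le1\}$, and take $c_i$ late enough to make the error at most $n^{-2}$. Then
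\begin{equation}\label{sum}
\Big\|F\Big(\sum_{i=1}^n\theta_ic_i\Big)-\sum_{i=1}^nF(\theta_ic_i)\Big\|\le\frac1n,\qquad 0\le\theta_i\le1.
\end{equation}
For $\theta\in[0,1]$, put $\theta_i=\min\{1,(n\theta-i+1)_+\}$ and $c(\theta)=\sum_i\theta_ic_i$. If $(i-1)/n\le\theta\le i/n$, then
\[
\sum_{j=1}^n\pi_WF(\theta_jc_j)=\sum_{j<i}\pi_WF(c_j)+\pi_WF(\theta_ic_i).
\]
By \eqref{arc}, this is within $2/n$ of $(i-1)\zeta_n/n$. Together with \eqref{sum}, this gives
\[
\|\pi_WF(c(\theta))-\theta\zeta_n\|\le4/n,\qquad 0\le\theta\le1.
\]
The map $\theta\mapsto-\pi_VF(c(\theta))$ takes values in $V$, so it is attainable. Adding a sufficiently late and accurate family for it, we obtain a family $\tilde c$ in $\cC_s$ with
\[
\|\pi_DF(\tilde c(\theta))-\theta\zeta_n\|\le5/n,\qquad 0\le\theta\le1.
\]
This holds for all $n$ and $s$. Therefore any limit point of $(\zeta_n)$ belongs to $V$. It is also a unit vector of $W$, which is a contradiction.
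\end{proof}

Lemma \ref{straight} gives no bound on the component orthogonal to $D$. To obtain one, we keep only a small part of the family and then translate it to the target.

\begin{theorem}\label{main}
Under $(A_1)$--$(A_3)$, the following statements are equivalent.

$(i)$ The system is terminally $A$-controllable.

$(ii)$ The system is terminally $F_A$-controllable.

$(iii)$ For every $s<b$ and every $C^1$ submanifold $\mathcal M\subset H$ of finite codimension, $\cR_s\cap\mathcal M$ is dense in $\mathcal M$.
\end{theorem}

\begin{proof}
Taking $\mathcal M=h+D^\perp$ gives $(iii)\Rightarrow(ii)$, and $(ii)\Rightarrow(i)$ is clear. Assume $(i)$, and fix $s<b$, $h\in\mathcal M$ and $\eps>0$. We may suppose that the codimension $m$ is positive. After decreasing $\eps$, the part of $\mathcal M$ in the ball $\|z-h\|<\eps$ is the zero set of a $C^1$ map $g$ into $\R^m$ with $g'(h)$ onto. Put $D=(\ker g'(h))^\perp$. Then $g'(h)=g'(h)\pi_D$, and $g'(h):D\to\R^m$ is invertible.

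\textbf{Step 1: a small nondegenerate family.} Let $Q$ be the closed unit ball of $D$. Lemma \ref{straight} gives a family $c:Q\to\cC_s$ such that $f=\pi_DF\circ c$ satisfies $\|f(q)-q\|<1/2$ on $Q$. By polynomial approximation, we may take $c$ to be polynomial. Then $\phi=F\circ c$ and $f$ are Lipschitz.

If $y\in D$ and $\|y\|\le1/2$, the map $q\mapsto y+q-f(q)$ sends $Q$ into itself. Brouwer's theorem gives $y\in f(Q)$. Thus $f(Q)$ has positive measure in $D$. By Rademacher's theorem and the area formula, there is an interior point $q_0$ of $Q$ at which $f$ is differentiable and $f'(q_0)$ is invertible.

Set $\psi(q)=h+\phi(q)-\phi(q_0)$ and $J=g'(h)f'(q_0)$. The operator $J$ is invertible. Since $\phi$ is Lipschitz,
\[
g(\psi(q))=J(q-q_0)+o(\|q-q_0\|).
\]
Hence there is a closed ball $Q_0\subset Q$, with centre $q_0$ and radius $\rho>0$, on which
\begin{equation}\label{small}
\|\psi(q)-h\|\le\eps/2,\qquad \|J^{-1}g(\psi(q))-(q-q_0)\|\le\rho/2.
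\end{equation}

\textbf{Step 2: translation.} By $(i)$, there are $s_j\uparrow b$, $s_j\ge s$, and $c_j\in\cC_{s_j}$ such that
\[
F(c_j)\to h-z^0(b)-\phi(q_0).
\]
By Lemma \ref{add}, the continuous maps $\psi_j(q)=z^{c(q)+c_j}(b)$ converge to $\psi$ uniformly on $Q_0$. Since $\psi(Q_0)$ is compact, $g\circ\psi_j\to g\circ\psi$ uniformly as well. For large $j$, \eqref{small} shows that $\|\psi_j-h\|<\eps$ on $Q_0$ and that
\[
q\longmapsto q-J^{-1}g(\psi_j(q))
\]
maps $Q_0$ into itself. At a fixed point, $g(\psi_j(q))=0$. Thus $\psi_j(q)\in\cR_s\cap\mathcal M$, and this point is within $\eps$ of $h$.
\end{proof}

\begin{remark}
The proofs use only $F(0)=0$, the conclusions of Lemma \ref{add}, and density. They therefore apply to any bounded linear output $Cz(b)$ with values in a Hilbert space. In particular, if the output space is finite-dimensional and $C\cR_s$ is dense for all $s<b$, then $C\cR_s$ is the whole output space.
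\end{remark}

The first example shows that density for the whole interval is not enough.

\begin{example}\label{ex1}
Let $\gamma:\R\to\R^2$ be smooth and globally Lipschitz, with dense image. For $z=(x,y)\in\R\times\R^2$, $b=3$, $t_1=1$ and $t_2=2$, consider
\[
x'=0,\qquad y'=\gamma(x),\qquad \Delta x(t_k)=v_k,\qquad \Delta y(t_k)=0.
\]
The states reachable from $(x_0,y_0)$ are
\[
\big(x_2,\ y_0+\gamma(x_0)+\gamma(x_1)+\gamma(x_2)\big),\qquad x_1,x_2\in\R.
\]
They form a dense set of Lebesgue measure zero in $\R^3$. So the system is $A$-controllable on $[0,b]$ from every initial state, and $F_A$-controllable from none.
\end{example}

The second shows that \eqref{incr} cannot be relaxed by any unbounded factor.

\begin{example}\label{ex2}
Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Choose a smooth odd bijection $\sigma$ of $\R$ with $0<\sigma'\le1$ and $\sigma(r)^2\le\Lambda(|r|)$. Let $\chi:\R^2\to[0,1]$ be smooth, with bounded gradient and with zero set $\ell=(-\infty,-1]\times\{0\}$. For $x,u\in\R^3$ and $y\in\R^2$, consider
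\[
x'=u,\qquad y'=\chi(y)\big(\sigma(x_1),\sigma(x_2)\big)+\big(\sigma(x_3)^2,0\big).
\]
Solutions are global and unique, and $\|\mu(z)\|+\|\mu'(z)\|\le C\Lambda(\|z\|)$.

The system is $A$-controllable on every interval. Indeed, the final value of $y$ is continuous under bounded almost everywhere convergence of $x(\cdot)$. We may therefore use piecewise continuous $x$ and prescribe its final value separately. On the first half of the interval, take $x_1=x_2=0$ and $x_3$ large, so that $y$ ends outside $\ell$. On the second half, take $x_3=0$. Solving $\sigma(x_i)=y_i'/\chi(y)$, we can follow any smooth path in the dense connected open set $\R^2\setminus\ell$.

On the other hand, suppose that $y(b)\in\ell$. The function $y(b)-\big(\int_t^b\sigma(x_3)^2\,dr,0\big)$ stays in $\ell$ and solves the equation for $y$. By uniqueness, $y(0)\in\ell$. Hence the system is not $F_A$-controllable in any time from a state with $y(0)\notin\ell$.
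\end{example}

\section{A Kalman condition for semilinear systems}

We return to \eqref{sys} and determine when the equivalent properties of Theorem \ref{main} hold. We assume the following.

$(A_4)$ The map $\mu$ is independent of $t$, is Lipschitz on bounded sets and satisfies \eqref{incr}. The space $N_0=\ker\Omega^*$ has finite dimension $d$ and is contained in $\operatorname{Dom}(A^*)$.

The condition on $N_0$ is automatic when $\dim H<\infty$. For $z\in H$ and $\eta\in N_0$, put
\[
\mathcal H(z,\eta)=\langle z,A^*\eta\rangle+\langle\mu(z),\eta\rangle.
\]
For a subspace $N\subset N_0$, define the convex cone
\[
P(N)=\Big\{\eta\in N:\ \sup_{z\in N^\perp}\mathcal H(z,\eta)<\infty\Big\},
\]
and set
\begin{equation}\label{rec}
N_{j+1}=\operatorname{span}P(N_j),\qquad j\ge0.
\end{equation}
If $\mu=0$, then $N_{j+1}=\{\eta\in N_j:A^*\eta\in N_j\}$, and $N_d=\{0\}$ is Kalman's rank condition. Related recursions occur for constrained and switched linear systems \cite{Bia,KV}. The sufficiency proof below follows the enlargement method of Jurdjevic and Kupka \cite{JK}. The point is that under \eqref{incr} the resulting condition is also necessary.

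\begin{theorem}\label{kalman}
Assume $(A_4)$. For every $z_0\in H$, the following statements are equivalent.

$(i)$ System \eqref{sys} is terminally $A$-controllable.

$(ii)$ System \eqref{sys} is terminally $F_A$-controllable.

$(iii)$ For all $s<b$ and $\eta\ne0$, the functional $\langle\cdot,\eta\rangle$ is unbounded above on $\cR_s$.

$(iv)$ $N_d=\{0\}$.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives $(i)\Leftrightarrow(ii)$, and $(i)\Rightarrow(iii)$ is clear. For $N\subset N_0$, define $f_N:H\to N$ by $\langle f_N(z),\eta\rangle=\mathcal H(z,\eta)$ for $\eta\in N$. There is $L_1$ such that
\begin{equation}\label{fN}
\|f_N(z)-f_N(w)\|\le L_1(1+\|z-w\|).
\end{equation}
Since $N\subset\operatorname{Dom}(A^*)\cap\ker\Omega^*$, the component $y=\pi_Nz$ of a mild solution satisfies $y'=f_N(z)$ between impulses.

\textbf{Step 1: $(iii)\Rightarrow(iv)$.} If $N_d\ne\{0\}$, then $N_j=N_{j+1}\ne\{0\}$ for some $j$. Call this space $N$. The cone $P(N)$ spans $N$, so its interior in $N$ contains a unit vector $\eta$. The convex function $\sup_{z\in N^\perp}\mathcal H(z,\cdot)$ is finite near $\eta$. It is therefore bounded above on a closed ball in $N$ with centre $\eta$ and some radius $\gamma>0$. Hence $\langle f_N(z),\eta\rangle+\gamma\|f_N(z)\|$ is bounded above on $N^\perp$. Comparing $z$ with $z-\pi_Nz$ by \eqref{fN}, we find $M>0$ such that
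\[
\langle f_N(z),\eta\rangle+\gamma\|f_N(z)\|\le M(1+\|\pi_Nz\|),\qquad z\in H.
\]
Choose $s\in(t_p,b)$ with $M(b-s)\le\gamma$. For $c\in\cC_s$, let $y=\pi_Nz^c$ and $l=\int_s^b\|y'\|\,dt$. Then $\|y(t)\|\le\|y(s)\|+l$ on $[s,b]$. Integration gives
\[
\langle y(b)-y(s),\eta\rangle+\gamma l\le\gamma\big(1+\|y(s)\|+l\big).
\]
The terms containing $l$ cancel, and $y(s)$ does not depend on $c$. Thus $\langle\cdot,\eta\rangle$ is bounded above on $\cR_s$, and $(iii)$ fails.

\textbf{Step 2: fast translations.} Consider the autonomous equation without impulses, and let $z(t;w,u)$ be its solution starting at $w$. Write $w\rightsquigarrow_\tau w'$ if, for every $\eps>0$, there are $0<t<\tau+\eps$ and $u$ with $\|z(t;w,u)-w'\|<\eps$. By continuous dependence, these relations can be composed, and the times add. Gronwall's inequality and \eqref{incr} give
\begin{equation}\label{transl}
\|z(t;w,u)-z(t;0,u)-S(t)w\|\le Ct(1+\|w\|),\qquad t\le1,
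\end{equation}
with $C$ independent of $u$ and $w$.

Let $\cS=\{\xi:0\rightsquigarrow_0\xi\}$. By \eqref{transl}, $w\rightsquigarrow_0w+\xi$ for all $w\in H$ and $\xi\in\cS$. So $\cS$ is a closed set that is stable under addition. For $v\in U$, the constant control $v/t$ on $[0,t]$ produces trajectories that stay bounded as $t\to0$, and their endpoints tend to $\Omega v$. Therefore $N_0^\perp=\overline{\operatorname{Ran}\Omega}\subset\cS$.

\textbf{Step 3: if $N_j^\perp\subset\cS$, then $N_{j+1}^\perp\subset\cS$.} Put $N=N_j$. It suffices to show that each $\xi\in N\ominus N_{j+1}$ belongs to $\cS$. The closed convex hull of $f_N(N^\perp)$ is an intersection of half-spaces with normals in $P(N)$. These normals are orthogonal to $\xi$, so the hull contains the line $f_N(0)+\R\xi$. Given $\delta>0$, we can thus find $w_1,\dots,w_k\in N^\perp$ and $\delta_i>0$ such that
\[
\sum_i\delta_i=\delta,\qquad \Big\|\sum_i\delta_if_N(w_i)-\xi\Big\|\le\delta\big(1+\|f_N(0)\|\big).
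\]
Put $\rho=\|\xi\|+3$ and $C_1=1+\|f_N(0)\|+L_1(2+\rho)$, and take $\delta\le1/C_1$. Choose $n\ge\sum_i\delta_i\|f_N(w_i)\|$ so large that, for all $i$ and all $y\in N$ with $\|y\|\le\rho$, the uncontrolled solution starting at $w_i+y$ moves by at most $1$ during the time $\delta/n$. This is possible because these initial states form a compact set.

Start at $0$ and repeat the following cycle $n$ times. For $i=1,\dots,k$, translate the current state by a vector of $N^\perp$ so that it becomes $w_i+y$, with $y\in N$, and then use zero control for the time $\delta_i/n$. The translations leave $y$ unchanged. If $\|y\|\le\rho$ at the start of a free motion, then by \eqref{fN} this motion changes $y$ by $(\delta_i/n)f_N(w_i)$, up to an error of at most $(\delta_i/n)L_1(2+\rho)$.

The partial sums of the main terms have norm at most $\|\xi\|+2$, and the errors add up to at most $1$. By induction, $\|y\|\le\rho$ after every motion. A last translation removes the component in $N^\perp$. We obtain $0\rightsquigarrow_\delta y$ with $\|y-\xi\|\le C_1\delta$. Letting $\delta\to0$ gives $\xi\in\cS$.

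\textbf{Step 4: $(iv)\Rightarrow(i)$.} Steps 2 and 3 give $\cS=H$. For $h\in H$, choose $\tau_n\to0$ and $u_n$ with $z(\tau_n;0,u_n)\to h-z^0(b)$. In \eqref{sys}, use zero control until the time $b-\tau_n>t_p$, and then use $u_n$. By \eqref{transl} and the continuity of $z^0$ at $b$, the final states converge to $h$.
\end{proof}

\begin{remark}
Take $H=D=\R^n$, $A=0$ and $p=0$. For a globally Lipschitz vector field $\mu$, Theorem \ref{kalman} says that $z'=\mu(z)+\Omega u$ can be steered exactly from any state to any other in every positive time if and only if $N_d=\{0\}$. No differentiability is needed, so continuous piecewise linear systems with finitely many pieces are included. If the condition fails, the system may still be controllable in a long time.
\end{remark}

\section{$F_A$-controllability without a growth condition}

By Example \ref{ex2}, some targets may be lost when \eqref{incr} fails. We now show that, under the assumptions below, they form a meagre set. Consider the autonomous equation without impulses
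\begin{equation}\label{aut}
z'=Az+\mu(z)+\Omega u,\qquad z(0)=w,
\end{equation}
and write $\Phi_T(w,u)=z(T)$. We state the assumptions in terms of the flow, so that $\mu$ may contain derivatives and solutions may blow up.

$(A_5)$ For each $T>0$, solutions are unique and exist on $[0,T]$ for an open set of $(w,u)\in H\times L^2(0,T;U)$. On this set the solution map into $C([0,T];H)$ is $C^1$.

$(A_6)$ We have $\mu(0)=0$. The derivative of the solution map at $(0,0)$ is the solution map of $y'=A_0y+\Omega u$, where $A_0$ generates a $C_0$-semigroup $S_0(t)$ and
\begin{equation}\label{hautus}
\ker A_0^*\cap\ker\Omega^*=\{0\}.
\end{equation}

$(A_7)$ The operator $\partial_w\Phi_T(0,u)^*$ is injective whenever it is defined.

If $\mu\in C^1(H,H)$, then $(A_5)$ follows from the implicit function theorem, and $A_0=A+\mu'(0)$. In that case $(A_7)$ holds if $A$ generates a group. It also holds if $A$ is self-adjoint, by backward uniqueness \cite{BT}. Condition \eqref{hautus} concerns only the eigenvalue $0$. It holds for every $\Omega$ if $A_0$ is invertible, so the linearization at $0$ need not be controllable.

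Call $u$ a \emph{$D$-regular control} from $w$ if $\pi_D\partial_u\Phi_T(w,u)$ maps onto $D$. Let $\Gamma=\partial_u\Phi_T(\partial_u\Phi_T)^*$ be the Gramian along the trajectory. Regularity means that $\pi_D\Gamma\pi_D$ is positive definite on $D$. This is exactly the condition for the resolvent-like operator $(\alpha(I-\pi_D)+\Gamma)^{-1}$ used in \cite{AM} to exist for $\alpha>0$.

\begin{theorem}\label{generic}
Assume $(A_5)$--$(A_7)$. Let $z_0\in H$, and let $D$ be a finite-dimensional subspace.

$(a)$ Suppose that, for $w=0$ and for $w=z_0$, the states $\Phi_T(w,u)$ with arbitrary $T$ and $u$ are dense in $H$. Then the endpoints of $D$-regular controls from $z_0$ are dense. Moreover, there is a dense $G_\delta$ set of targets $h$ such that, for each $\eps>0$, some $T$ and $u$ satisfy
\begin{equation}\label{fa}
\|\Phi_T(z_0,u)-h\|<\eps,\qquad \pi_D\Phi_T(z_0,u)=\pi_Dh.
\end{equation}

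$(b)$ If the density assumption holds for each fixed $T>0$, then both conclusions hold with $T=b$, for any prescribed $b>0$.
\end{theorem}

\begin{proof}
We start from a control of maximal rank, as in \cite{Kre}. If its rank is not full, we construct a conserved quantity near the equilibrium, which \eqref{hautus} excludes.

\textbf{Step 1: maximal rank.} Put $T_*=\infty$ in case $(a)$ and $T_*=b$ in case $(b)$. Fix a nonempty open set $O\subset H$. Let $r$ be the largest rank of $\pi_D\partial_u\Phi_T(w,u)$ over all triples with $T<T_*$ and $\Phi_T(w,u)\in O$. The rank cannot decrease under a small change of $w$, or when another control is placed before $u$. By density of the states reachable from $0$, the rank $r$ is attained at a triple $(T_0,0,u_0)$ with $T_0<T_*$.

Suppose that $r<\dim D$. Let $V$ be the range of $\pi_D\partial_u\Phi_{T_0}(0,u_0)$, and let $E$ be an $r$-dimensional space of controls that this operator maps onto $V$. The implicit function theorem gives an open ball $\mathcal B\subset H$ around $0$ and a $C^1$ map $e:\mathcal B\to E$, with $e(0)=0$, such that $G(w)=\Phi_{T_0}(w,u_0+e(w))$ satisfies
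\[
G(w)\in O,\qquad \pi_VG(w)=\pi_VG(0),\qquad \pi_V\partial_u\Phi_{T_0}(w,u_0+e(w))E=V.
\]
Choose $0\ne\eta\in D\ominus V$ and put $\zeta=G'(0)^*\eta$. Since $\partial_u\Phi_{T_0}(0,u_0)^*\eta=0$, we have $\zeta=\partial_w\Phi_{T_0}(0,u_0)^*\eta$. By $(A_7)$, $\zeta\ne0$.

\textbf{Step 2: controls cannot change $\pi_DG$.} Let $t+T_0<T_*$ and $w=\Phi_t(0,u)\in\mathcal B$. We claim that
\begin{equation}\label{const}
\pi_DG'(w)\,\partial_u\Phi_t(0,u)=0.
\end{equation}
Let $\hat u$ be the control $u$ followed by $u_0+e(w)$, and let $V'$ be the range of $\pi_D\partial_u\Phi_{t+T_0}(0,\hat u)$. By maximality, $\dim V'\le r$. Also $\pi_VV'=V$, so $\pi_V$ is injective on $V'$. By the chain rule, the operator in \eqref{const} takes values in $V'$. Its composition with $\pi_V$ vanishes, because $\pi_VG$ is constant. This proves \eqref{const}.

It follows that $u\mapsto\pi_DG(\Phi_t(0,u))$ is locally constant on the open set where it is defined. At $u=0$, \eqref{const} gives $\Omega^*S_0(\tau)^*\zeta=0$ for $0\le\tau\le t$. In particular, $\Omega^*\zeta=0$.

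\textbf{Step 3: free motion cannot change $\pi_DG$.} Fix $\tau_0>0$ with $T_0+\tau_0<T_*$. Choose an open ball $\mathcal B'$ around $0$ such that $\Phi_\tau(w,0)\in\mathcal B$ for $w\in\mathcal B'$ and $0\le\tau\le\tau_0$. The points $w=\Phi_t(0,u)\in\mathcal B'$ with $t+\tau_0+T_0<T_*$ are dense in $\mathcal B'$.

For such a point, let $u_\tau$ be the control that vanishes for the time $\tau_0-\tau$, then equals $u$, and then vanishes for the time $\tau$. The path $\tau\mapsto u_\tau$ is continuous in $L^2(0,t+\tau_0;U)$. Since $0$ is an equilibrium,
\[
\Phi_{t+\tau_0}(0,u_\tau)=\Phi_\tau(w,0)\in\mathcal B.
\]
Step 2 gives $\pi_DG(\Phi_\tau(w,0))=\pi_DG(w)$ for $0\le\tau\le\tau_0$. By continuity, this holds for all $w\in\mathcal B'$. Differentiating at $w=0$, we obtain $S_0(\tau)^*\zeta=\zeta$. Hence $\zeta\in\ker A_0^*$, which contradicts \eqref{hautus}. Therefore $r=\dim D$.

\textbf{Step 4: the targets.} Steer $z_0$ close to $0$, using the time $b-T_0$ in case $(b)$, and then apply $u_0$. This is a $D$-regular control from $z_0$ with endpoint in $O$, so the first conclusion holds.

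Let $\mathcal G_n$ be the set of $h$ for which \eqref{fa} holds with $\eps=1/n$ and a $D$-regular control, with $T=b$ in case $(b)$. It is open by the inverse function theorem. It is dense because it contains the endpoints of regular controls. By Baire's theorem, $\bigcap_n\mathcal G_n$ is the required set.
\end{proof}

\begin{remark}
Example \ref{ex2} satisfies all the assumptions of Theorem \ref{generic}$(b)$, so exceptional targets do occur.

Condition \eqref{hautus} cannot be dropped either. Let $\Sigma$ be the backward shift on the complex space $\ell^2$, regarded as a real Hilbert space. By \cite{GS}, some $y_*$ has a dense orbit under $e^\Sigma$. For the system $x'=u\in\R$, $y'=x\Sigma(y+y_*)$, the set reachable from $0$ in any positive time is $\R\times\{e^{\theta\Sigma}y_*-y_*:\theta\in\R\}$. This set is dense, but its projection onto a plane $D\subset\ell^2$ is a smooth curve. Hence \eqref{fa}, with $z_0=0$, holds only for a meagre set of targets.
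\end{remark}

\section{Application}

Consider the impulsive heat equation
\begin{equation}\label{heat}
\begin{cases}
z_t=z_{xx}+f(z)+\Omega u, & x\in(0,\pi),\ t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
z(t,0)=z(t,\pi)=0,\quad z(0)=z_0,\\
\Delta z(t_k)=B_kz(t_k)+D_kv_k, & k=1,\dots,p,
\end{cases}
\end{equation}
in $H=L^2(0,\pi)$, with eigenfunctions $e_n=\sqrt{2/\pi}\sin nx$. The example in \cite{AM} uses $B_k=D_k=-I$ and the control operator
\begin{equation}\label{omega}
\Omega u=2u_2e_1+\sum_{n\ge2}u_ne_n,\qquad u=\sum_{n\ge2}u_ne_n.
\end{equation}
The semilinear theorem of \cite{AM} applies to it when $f$ is bounded.

\begin{theorem}\label{heatthm}
Let $f:\R\to\R$ be globally Lipschitz. System \eqref{heat} is terminally $F_A$-controllable for every $z_0$ in each of the following cases.

$(a)$ The operator $\Omega$ is given by \eqref{omega}.

$(b)$ The space $\ker\Omega^*$ is a finite-dimensional subspace of $H^2\cap H_0^1$, and $r\mapsto f(r)-\lambda r$ is unbounded above and below for every $\lambda\in\R$.
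\end{theorem}

\begin{proof}
We check condition $(iv)$ of Theorem \ref{kalman}, where now $\mathcal H(z,\eta)=\int_0^\pi(\eta''z+\eta f(z))\,dx$.

$(a)$ The space $N_0$ is spanned by $\eta=\sin x-2\sin2x=\sin x\,(1-4\cos x)$. This function changes sign at $x_0=\arccos(1/4)$, and $\eta''(x_0)=3\sin x_0>0$. Let $L$ be a Lipschitz constant of $f$. On an interval around $x_0$ we have $\eta''-L|\eta|\ge a>0$. Choose a nonzero function $\phi\ge0$ in $H$, supported in this interval and orthogonal to $\eta$. Then
\[
\pm\big(\mathcal H(\pm\lambda\phi,\eta)-\mathcal H(0,\eta)\big)\ge a\lambda\int_0^\pi\phi\,dx,\qquad\lambda>0.
\]
Thus neither $\eta$ nor $-\eta$ belongs to $P(N_0)$, and $N_1=\{0\}$.

$(b)$ Suppose that $0\ne\eta\in P(N_0)$. For $y\in N_0$, put
\[
\beta(y)=\sup\{\mathcal H(z,\eta):\pi_{N_0}z=y\}.
\]
This is finite, since $\beta(0)<\infty$ and $\mathcal H(\cdot,\eta)$ is Lipschitz. Given $z,w\in H$, Lyapunov's convexity theorem shows that every convex combination of $(\pi_{N_0}z,\mathcal H(z,\eta))$ and $(\pi_{N_0}w,\mathcal H(w,\eta))$ is attained by a function equal to $z$ on a measurable set and to $w$ on its complement. Hence $\beta$ is concave, and there is $\zeta\in N_0$ with $\beta(y)\le\beta(0)+\langle y,\zeta\rangle$. Consequently,
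\[
\int_0^\pi\big((\eta''-\zeta)z+\eta f(z)\big)\,dx\le\beta(0),\qquad z\in H.
\]
Enumerate the rationals, and let $z(x)$ maximize the integrand among the first $n$ of them. By monotone convergence,
\[
\sup_{r\in\R}\big((\eta''-\zeta)(x)\,r+\eta(x)f(r)\big)<\infty\quad\text{for almost every }x.
\]
At such a point with $\eta(x)\ne0$, this contradicts the assumption on $f$. Hence $N_1=\{0\}$.
\end{proof}

For instance, let $f=\operatorname{arsinh}$, and let $\Omega$ be the orthogonal projection onto the modes $n>d$, where $d\ge1$. The linear part cannot influence the first $d$ modes through $u$. Nevertheless, the semilinear system is $F_A$-controllable by $u$ alone.

Finally, consider the Navier--Stokes equations in a smooth bounded planar domain, with no-slip boundary conditions:
\[
z_t-\nu\Delta z+(z\cdot\nabla)z+\nabla q=\Omega u,\qquad \operatorname{div}z=0.
\]
Here $\nu>0$, $H$ is the usual space of square integrable solenoidal fields, and $\Omega\in L(U,H)$ is arbitrary. Assumption $(A_5)$ follows from two-dimensional well-posedness \cite{Tem} and the implicit function theorem in the energy space. Assumption $(A_6)$ holds because the Stokes operator is invertible.

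A solution starting from $0$ is strong, so $t\mapsto\|z(t)\|_{L^\infty}$ is square integrable. In reversed time, the adjoint linearized state satisfies
\[
\|\phi'-A_0\phi\|\le C\|z\|_{L^\infty}\|\nabla\phi\|.
\]
By the backward uniqueness theorem of \cite{BT}, such a function vanishes identically if it vanishes at the final time. This is $(A_7)$. Theorem \ref{generic} therefore applies: for any control operator that makes these equations $A$-controllable, and any finite-dimensional $D$, property \eqref{fa} holds for a residual set of targets.

\section{Conclusion}

For nonlinearities that are Lipschitz on bounded sets and have bounded increments, approximate controllability on every final time interval already implies finite-approximate controllability. Under $(A_4)$, both properties are decided by the finite recursion \eqref{rec}. Without a growth condition, the implication holds for a residual set of targets under $(A_5)$--$(A_7)$, and it can fail for the remaining ones. We have not settled whether all targets can be recovered for autonomous globally Lipschitz systems with distributed control that become approximately controllable only after a positive waiting time, as happens for wave equations.

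\end{document}
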